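# Ranking the Unknown: Infinite-Horizon Control Refinement for Networks with Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-simulation relations for networks with uncertain noise lose probability at every time step and in every subsystem. We show that this accumulation can be avoided. We consider known nonlinear dynamics with additive noise that is independent across time and subsystems, and whose unknown distribution may depend on a finite-valued input mode. Each subsystem transports the empirical distribution of its observed noise, including the current value, onto a surrogate distribution. Averaged over the calibration data, the abstract closed loop then has exactly its nominal law, whatever the true noise is. Suppose that the network is contracting under an interface and that the two distributions are close in the ∞-Wasserstein distance. Then the probability that tracking *ever* fails tends to zero with the amount of data: exponentially for compact connected supports, and slowly for Gaussian mixtures. For such networks and true noise with compact connected support, every temporal specification can be learned up to a spatial margin. The sample size per subsystem is independent of the horizon and logarithmic in the size of the network. Finally, for bounded single-mode noise and in the limit of fast sampling, we determine the least corrective input that makes infinite-horizon refinement possible for all Lipschitz dynamics. It is an explicit distance between cumulant generating functions, and it is approached without data, stability, or knowledge of the true distribution.

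## I. Introduction

The noise is often the least well known part of a model. Think of a fleet of vehicles that must keep formation for as long as it is in service. Its equations of motion are available, but its disturbances are known only from recordings. A designer fits a surrogate distribution to these recordings and certifies a controller for the surrogate network. How much of that certificate holds for the real fleet?

Schön, van Huijgevoort, Haesaert and Soudjani [1] answer this question with sub-simulation relations [2], which adapt the approximate simulation relations of [3] to uncertain systems. They use Gaussian mixtures as surrogates and require a state mapping that does not depend on the unknown quantities. Two limitations remain. First, the mismatch between the distributions is deducted from the satisfaction probability at each step and for each subsystem, so the bound degrades for long missions and large networks. Second, the mismatch is measured through overlapping probability mass. No such overlap exists when, for example, the true noise is quantized.

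Other approaches to unknown noise address parts of this problem. Interval abstractions built from samples give sound bounds, also for unbounded horizons, by letting an adversary choose the transition probabilities [4]. Asymptotically optimal synthesis is available for finite-horizon specifications [5]. Infinite-time safety can be certified from data when the noise has full support on a known compact set [6]. On the negative side, general temporal logic objectives cannot be learned near-optimally from a sample of model-independent size, even in finite Markov decision processes [7]. We know of no earlier refinement for unknown noise that applies to all specifications at once and has a loss independent of the horizon.

In this work, we construct one by giving the state mapping a memory. The dynamics are assumed known up to the noise, and all probabilities include the randomness of the calibration data.

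1. **Exact law.** A local mapping turns unknown i.i.d. noise into *exactly* i.i.d. surrogate noise (Lemma 1). In contracting networks whose noise is ∞-Wasserstein close to the surrogate, the total loss over infinite time is bounded by an explicit series (Theorem 1). Its sum vanishes with the amount of data for compact connected supports and for Gaussian mixtures (Theorem 2).
2. **Horizon-free learning.** For contracting networks of $N$ subsystems whose noise has compact connected support, $O(\log N)$ samples per subsystem and mode suffice to match the best known-noise controller on every specification, up to a spatial margin (Corollary 1). The constant depends on the margin and on the mass of small balls.
3. **The exact limit.** Let $\Lambda_\mu,\Lambda_\nu$ be the cumulant generating functions of bounded, single-mode true and surrogate noise. Under fast sampling, any additive corrective input with amplitude above $\sup_{\lambda\ne0}|\Lambda_\mu(\lambda)-\Lambda_\nu(\lambda)|/|\lambda|$ permits infinite-horizon refinement (Theorem 3). Below this amplitude, every controller for an integrator fails on some specification that the surrogate model satisfies with high probability (Theorem 4). Simulation relations can miss this threshold by an arbitrarily large factor.

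Several ingredients are borrowed. The backward conditioning in Lemma 1 is Vovk's argument for the independence of online conformal p-values [8]. Defining multivariate ranks by transport follows [9]. In control, conformal prediction has mainly supplied prediction regions [10], whereas here it generates the abstract trajectory. Comparing large convolution powers through generating functions is due to Aubrun and Nechita [11] and, in great generality, Fritz [12]. These works concern two known laws. Our addition is an online, quantitative version in which one law is unknown and the failure probabilities are summable over infinite time. Delayed block couplings appear in [13], and the converse uses the long-run argument of Erdős and Rényi [14].

Sec. II introduces the models and states two problems. Sec. III solves the first and Sec. IV the second. Sec. V presents three case studies. Proofs are in the appendix.

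## II. Preliminaries and Problem Statement

The Euclidean norm is $|\cdot|$, and $\|x\|:=\max_i|x^i|$ for $x=[x^1;\dots;x^N]$. The closed $r$-neighborhood of a set $A$ is $A^r$. All maps and kernels are Borel. For a law $\mu$, we write $\mu_s$ for the empirical distribution of $s$ independent samples.

### A. Networks with unknown noise

The network $\mathbf M$ and its nominal model $\widehat{\mathbf M}$ are

$$
x^i_{t+1}=f^i(x_t,u^i_t)+v^i_t+w^i_t,\qquad \hat x^i_{t+1}=f^i(\hat x_t,\hat u^i_t)+\hat w^i_t, \tag{1}
$$

with $i\in\{1,\dots,N\}$, states in $\mathbb R^d$, and $\hat x_0=x_0$. The known function $f^i$ depends on $x$ only through subsystem $i$ and its neighbors. The interconnection graph may contain cycles. States are observed, so $w^i_t$ is known after each step. The *corrective input* satisfies $|v^i_t|\le b$, and $b=0$ until Sec. IV.

Every input $u^i$ has a *mode* $q^i(u^i)\in\{1,\dots,Q\}$. Given the past, the noises $w^i_t$ are independent, with unknown laws $\mu^{iq}$ in mode $q$. The nominal noises have known surrogate laws $\nu^{iq}$. Modes accommodate unknown actuator gains: with finitely many inputs, any unknown term $g^i(u^i)$ is absorbed into $\mu^{iq}$.

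The *calibration data* consist of $n$ independent samples from each $\mu^{iq}$. The surrogates are fixed before these samples are drawn.

### B. Gaussian mixtures and distances between laws

A Gaussian mixture model (GMM) is a law $\sum_{k=1}^K\pi_k\mathcal N(m_k,\Sigma_k)$ with $\pi_k>0$ and $\Sigma_k\succ0$.

For laws $P,P'$, let $D_r(P,P')$ be the minimum of $\mathbb P(|Z-Z'|>r)$ over their couplings. The ∞-Wasserstein distance $W_\infty(P,P')$ is the least $r$ with $D_r(P,P')=0$. Strassen's theorem [15] states that

$$
D_r(P,P')=\sup_{A\text{ closed}}\,[P(A)-P'(A^r)]. \tag{2}
$$

If $P$ has finite support, subsets of that support suffice in (2). Gluing couplings gives

$$
D_{r+r'}(P,P'')\le D_r(P,P')+D_{r'}(P',P''). \tag{3}
$$

### C. Controllers and specifications

Controllers may be randomized and history dependent. A *specification* $\psi$ is a Borel, or more generally analytic, set of infinite state trajectories. This includes all linear temporal logic formulas over Borel regions. The relaxed specification $\psi^\varepsilon$ contains the trajectories $x$ for which some $x'\in\psi$ satisfies $\sup_t\|x_t-x_t'\|\le\varepsilon$. It is again analytic, hence universally measurable.

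**Definition 1 (Refinement).** An *$(\varepsilon,\delta)$-refinement* assigns to each controller $\widehat{\mathbf C}$ of $\widehat{\mathbf M}$ a controller $\mathbf C$ of $\mathbf M$ that computes an abstract trajectory $\hat x$ online, such that

- (a) $\hat x$ has the law of $\widehat{\mathbf C}\times\widehat{\mathbf M}$;
- (b) $\mathbb P(\sup_{t\ge0}\|x_t-\hat x_t\|>\varepsilon)\le\delta$.

The probability is over the calibration data, the noise, and the controller's randomization. The refinement is *local* if, apart from $\hat u^i_t$, subsystem $i$ uses only its own data and the concrete and abstract states of itself and its neighbors.

Here $\delta$ is the loss over the whole infinite horizon and the whole network. For every $\psi$, Definition 1 gives

$$
\mathbb P(\mathbf C\times\mathbf M\models\psi^\varepsilon)\ \ge\ \mathbb P(\widehat{\mathbf C}\times\widehat{\mathbf M}\models\psi)-\delta. \tag{4}
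$$

Thus any bound for the nominal network carries over, whether it was obtained compositionally or otherwise.

### D. Problem statement

> **Problem 1.** Construct a local $(\varepsilon,\delta)$-refinement that depends neither on the true noise laws nor on the specification, with $\delta$ as small as desired.

> **Problem 2.** Determine the least corrective amplitude $b$ for which such a refinement exists with finite $\varepsilon$, without a stability assumption.

## III. Refinement by Transporting the Observed Noise

A mapping without memory cannot solve Problem 1 with small $\varepsilon$ in general. Suppose a fixed kernel $\mathsf k$ is applied to each $w_t$. If $\mu\mathsf k\ne\nu$, the abstract noise sequence is singular with respect to its nominal law, by the law of large numbers. So $\mu\mathsf k=\nu$ is needed for every admissible $\mu$. If the weights of $\mu=\sum_k\pi_k\mu^{(k)}$ range over any relatively open subset of the simplex, linearity forces $\mu^{(k)}\mathsf k=\nu$ for all $k$. The displacement is then at least $\max_kW_\infty(\mu^{(k)},\nu)$, however small the uncertainty is.

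### A. Mapping on subsystem level

Fix a subsystem and a mode. Let $z_1,z_2,\dots$ be i.i.d. with law $\mu$, where the first $n$ values are the calibration data and the others are observed online.

**Definition 2 (Transport mapping).** On observing $z_s$, $s>n$:

1. Form the empirical distribution $\mu_s$ of $z_1,\dots,z_s$, *including* $z_s$.
2. Choose a kernel $\mathsf k_{\mu_s}$ with $\mu_s\mathsf k_{\mu_s}=\nu$, depending on the observations only through $\mu_s$.
3. Output $\hat z_s\sim\mathsf k_{\mu_s}(\cdot\mid z_s)$.

The mapping has *radius $r$* if the kernel attains $D_r(\mu_s,\nu)$.

A mapping of radius $r$ exists and is Borel. Partition $\mathbb R^d$ according to which atoms of $\mu_s$ lie within distance $r$. Solve the finite transportation problem between the atoms and these regions, taking the lexicographically least optimal solution. Then sample from $\nu$ conditioned on the selected region.

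**Lemma 1 (Exact law).** *For every $\mu$, the outputs $\hat z_{n+1},\hat z_{n+2},\dots$ of a transport mapping are i.i.d. with law $\nu$. If the mapping has radius $r$, then*

$$
\mathbb P(|z_s-\hat z_s|>r)=\mathbb E\,D_r(\mu_s,\nu).
$$

The transport plan changes at every step and is always based on an inexact estimate of $\mu$. Nevertheless, no error appears in the law of the output. The whole estimation error goes into the displacement $z_s-\hat z_s$.

### B. Guarantee on network level

**Assumption 1 (Contraction).** There are $\rho<1$ and an interface $u=\mathbf i(\hat x,x,\hat u)$ that preserves modes and satisfies

$$
\|f(x,\mathbf i(\hat x,x,\hat u))-f(\hat x,\hat u)\|\le\rho\|x-\hat x\|\qquad\text{for all }x,\hat x,\hat u.
$$

Its $i$th component depends only on $\hat u^i$ and on the states of subsystem $i$ and its neighbors.

For the interface $u=\hat u$, this is a small-gain condition. Each subsystem runs one transport mapping per mode and feeds the outputs to its nominal model as $\hat w^i_t$. Define

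$$
L_n(\nu,\kappa):=\sum_{s>n}\mathbb E\,D_\kappa(\nu_s,\nu). \tag{5}
$$

**Theorem 1 (Infinite-horizon refinement).** *Let Assumption 1 hold, let $\gamma\ge0$ and $\kappa>0$, and use transport mappings of radius $\gamma+\kappa$. Condition (a) of Definition 1 holds for all true noise laws. If $W_\infty(\mu^{iq},\nu^{iq})\le\gamma$ for all $i,q$, the result is a local $(\varepsilon,\delta)$-refinement with*

$$
\varepsilon=\frac{\gamma+\kappa}{1-\rho},\qquad
\delta=\sum_{i,q}\min\{L_n(\nu^{iq},\kappa),\,L_n(\mu^{iq},\kappa)\}.
$$

The designer can bound $\delta$ from the surrogates alone. The dependence on $W_\infty$ cannot be improved in general. For $f=0$, any refinement with $\delta<1$ pairs the two noise sequences within $\varepsilon$ on an event of positive probability. Their empirical distributions converge almost surely, so $\varepsilon\ge W_\infty(\mu,\nu)$, even if $\mu$ is known.

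### C. Bounded noise and Gaussian mixtures

The series (5) runs over all future times. Although empirical distributions fluctuate at rate $s^{-1/2}$, the series can converge, because small fluctuations are repaired by moving mass over a distance $\kappa$.

**Theorem 2 (Total loss).**

*(a) Let $\nu$ have compact connected support. Let $\alpha>0$ be a lower bound on the $\nu$-mass of open balls of radius $\kappa/8$ centered in the support. Then*

$$
L_n(\nu,\kappa)\le6\alpha^{-4}e^{-n\alpha^3/3},\qquad
\mathbb P(W_\infty(\nu_n,\nu)>\kappa)\le2\alpha^{-1}e^{-n\alpha^3/3}.
$$

*(b) Let $\nu$ be a GMM. There are $C,c>0$, depending on $\nu$ and $\kappa$, such that*

$$
L_n(\nu,\kappa)\le Ce^{-c\sqrt{\ln n}}\qquad(n\ge1).
$$

*(c) Let $\nu$ be a GMM. There are $C_\nu,c_\nu>0$ such that every GMM $\mu$ with the same component covariances, means $m_k'$, and weights satisfying $\max_k|\pi_k'-\pi_k|\le c_\nu$ obeys*

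$$
W_\infty(\mu,\nu)\le\max_k|m_k'-m_k|+C_\nu\max_k|\pi_k'-\pi_k|.
$$

A positive $\alpha$ in (a) always exists by compactness. We have not optimized its exponent; sharper empirical $W_\infty$ rates for regular densities are in [16].

Parts (b) and (c) cover small uncertainty sets for the weights and means, as used in [1]. Some tail condition is needed for (5) to be finite. If $\nu$ is the standard exponential law, the largest of $s$ samples exceeds $\ln(2s)+\kappa$ with probability bounded away from zero. On that event $D_\kappa(\nu_s,\nu)\ge1/(2s)$, so the series diverges.

### D. Learning without a horizon

Let $p^*(\psi)$ be the supremum of $\mathbb P(\mathbf C\times\mathbf M\models\psi)$ over all controllers, including those designed with knowledge of the true noise.

**Corollary 1 (Horizon-free learning).** *Let Assumption 1 hold. Let every $\mu^{iq}$ satisfy the hypothesis of Theorem 2(a) with common $\kappa,\alpha$. Fix $\delta\in(0,1)$ and put $\varepsilon=\kappa/(1-\rho)$. Draw two batches of*

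$$
n\ge3\alpha^{-3}\ln\frac{6NQ}{\alpha^4\delta}
$$

*samples from each $\mu^{iq}$. Use the empirical distributions of the first batch as surrogates, the second batch for calibration, and radius $2\kappa$.*

*With probability at least $1-\delta$ over the first batch, the following holds for all $\psi$ and $\eta>0$. If $\widehat{\mathbf C}$ is $\eta$-optimal for $\psi^\varepsilon$ on $\widehat{\mathbf M}$, its refinement satisfies*

$$
\mathbb P(\mathbf C\times\mathbf M\models\psi^{3\varepsilon})\ge p^*(\psi)-\eta-\delta,
$$

*where the probability is over the second batch and the run.*

This is a statement about samples, not about the cost of synthesis on $\widehat{\mathbf M}$. It is consistent with [7] because it allows a spatial margin and excludes arbitrarily rare regions of the noise support.

## IV. The Exact Limit of Infinite-Horizon Refinement

The distance $W_\infty$ can be large for laws that are intuitively close, such as two-point laws with slightly different weights. If the refinement may balance errors over several steps, a weaker distance decides what is possible.

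Throughout this section $Q=1$. For laws whose functions $\Lambda_\mu(\lambda):=\ln\int e^{\lambda\cdot w}\mu(dw)$ are finite everywhere, define

$$
\omega(\mu,\nu):=\sup_{\lambda\ne0}\frac{|\Lambda_\mu(\lambda)-\Lambda_\nu(\lambda)|}{|\lambda|}. \tag{6}
$$

This distance is at least the distance between the means and at most $W_\infty(\mu,\nu)$.

### A. Refinement above the threshold

We apply the transport mapping to averages over blocks of $m$ steps, with a delay of one block and no calibration data.

**Theorem 3 (Sufficiency).** *Let all $\mu^i,\nu^i$ be supported in $\{|w|\le\sigma\}$, with $\omega(\mu^i,\nu^i)\le\omega$. Let $x\mapsto f(x,u)-x$ be $\ell$-Lipschitz in $\|\cdot\|$ for all $u$. For $\kappa\in(0,\sigma]$ and $\delta\in(0,1)$, put*

$$
m=\Big\lceil4096\,\frac{\sigma^3}{\kappa^3}\Big(2d\ln\frac{33\sigma}{\kappa}+\ln\frac{104N}{\delta}\Big)\Big\rceil,\qquad R=6\sigma m.
$$

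*(a) If $b\ge\omega+\kappa+\ell R$, there is a local $(R,\delta)$-refinement.*

*(b) If $b=0$ and every $f(\cdot,u)$ is $\rho$-Lipschitz with $\rho<1$, there is a local $(\varepsilon,\delta)$-refinement with $\varepsilon=R+(\omega+\kappa+\ell R)/(1-\rho)$.*

*Both refinements use no calibration data and depend neither on the $\mu^i$ nor on the specification.*

Consider a sampled network

$$
x_{t+1}=x_t+\tau\big(F(x_t,u_t)+v_t+w_t\big)
$$

with $F$ uniformly Lipschitz in $x$ and possibly unstable. In the notation of (1), the quantities $\sigma,\omega,\kappa,b,\ell$ all scale with $\tau$, while $m$ does not. Hence $\ell R=O(\tau^2)$ is negligible relative to $b$. For fixed $N$ and $\delta$, *every* corrective amplitude above $\max_i\omega(\mu^i,\nu^i)$ therefore suffices once $\tau$ is small. The resulting precision is $O(\tau(1+\ln(N/\delta)))$, for all time.

### B. Impossibility below the threshold

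**Theorem 4 (Necessity).** *Let $N=1$ and $f(x,u)=x$. Let $\Lambda_\mu,\Lambda_\nu$ be finite everywhere and $b<\omega(\mu,\nu)$. For all $\varepsilon,\eta>0$ there is a finite-horizon specification $\psi$ such that*

$$
\mathbb P(\widehat{\mathbf M}\models\psi)\ge1-\eta,\qquad
\mathbb P(\mathbf C\times\mathbf M\models\psi^\varepsilon)\le\eta
$$

*for every controller $\mathbf C$, even one that knows $\mu$ and the future noise. In particular, no $(\varepsilon,\delta)$-refinement has $\varepsilon<\infty$ and $\delta<1$.*

Theorems 3 and 4 solve Problem 2 for bounded noise in the fast-sampling limit. The threshold is (6), and knowing the true law does not lower it.

Theorem 4 also restricts the choice of surrogate. If $\mu$ is bounded and $\nu$ is a GMM, then $\Lambda_\nu$ grows quadratically and $\omega(\mu,\nu)=\infty$. No GMM, however well its density fits, supports infinite-horizon refinement for an integrator with bounded noise and bounded corrections.

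### C. Learning a surrogate

Empirical distributions are good surrogates in the sense of (6) for every bounded law, whether or not its support is connected.

**Proposition 1.** *Let $\mu$ be supported in $\{|w|\le\sigma\}$, and let $\kappa>0$. Let $\alpha>0$ satisfy*

$$
\mu\{w:\ a\cdot w\ge\max_{z\in\operatorname{supp}\mu}a\cdot z-\kappa\}\ge\alpha
$$

*for all unit vectors $a$. Let $\Delta_n$ be the supremum of $|\mu_n(H)-\mu(H)|$ over half-spaces $H$. If $\Delta_n\le\alpha/2$, then*

$$
\omega(\mu,\mu_n)\le\kappa+4\sigma\Delta_n/\alpha.
$$

Such an $\alpha$ exists by compactness, and $\Delta_n\to0$ almost surely by the Vapnik–Chervonenkis theorem. Hence $\omega(\mu,\mu_n)\to0$ almost surely.

## V. Case Studies

The following examples evaluate the bounds analytically.

### A. A ring of a million agents

Consider $N=10^6$ scalar subsystems with

$$
x^i_{t+1}=0.3x^i_t+0.1\sin x^{i-1}_t+0.1\sin x^{i+1}_t+u^i_t+w^i_t,
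$$

so that $\rho=0.5$. Let $\nu$ be uniform on $[-1,1]$. Let each $\mu^i$ be any law whose quantile function is within $\gamma=0.02$ of that of $\nu$. This class includes the uniform law quantized to 50 levels, which is at total variation distance one from $\nu$ and from every GMM.

The monotone transport mapping is a randomized rank:

$$
\hat z_s=-1+\frac2s\Big(\#\{j\le s:z_j<z_s\}+U_s\,\#\{j\le s:z_j=z_s\}\Big),
$$

where the $U_s$ are independent and uniform on $[0,1]$. Its displacement is at most $W_\infty(\mu_s,\nu)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], this exceeds $\gamma+\kappa$ with probability at most $2e^{-s\kappa^2/2}$. The proof of Theorem 1 therefore gives

$$
\delta\le4N\kappa^{-2}e^{-n\kappa^2/2}.
$$

With $\kappa=0.05$ and $n=28{,}100$ samples per agent, we obtain $\varepsilon=0.14$ and $\delta<10^{-6}$, for every specification and over infinite time.

### B. Package delivery

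The delivery example of [1] has GMM noise and an uncertain gain $1.7\bar\theta$ on its first input. Its dynamics contract with $\rho=0.96$. In the tighter uncertainty set of [1], the mixture weights are known, while $\bar\theta$ and each coordinate of the means are known to within $0.001$.

Take the center of this set as the nominal model. Restrict the inputs to a finite subset of $[-1,1]^2$ and treat each as a mode. Then

$$
\gamma\le\sqrt{0.0027^2+0.001^2}<0.003.
$$

Theorems 1 and 2(b) give $\varepsilon=0.075+25\kappa$ and a total loss that tends to zero as $n\to\infty$, uniformly over the uncertainty set. The rate is too slow for this to be more than an asymptotic statement.

### C. An integrator with two-point noise

Let $w,\hat w\in\{-1,1\}$ take the value $1$ with probabilities $\frac12+\eta$ and $\frac12$, where $0<\eta<\frac12$. Then

$$
\Lambda_\mu(\lambda)-\Lambda_\nu(\lambda)=\ln(1+2\eta\tanh\lambda),
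\qquad
2\eta\le\omega(\mu,\nu)\le\frac{2\eta}{1-2\eta}.
$$

By Theorem 3, any larger amplitude keeps the error bounded forever with arbitrarily high probability.

A simulation relation instead couples the two noises step by step, with marginals $\mu,\nu$ conditional on the joint past. The same holds for a sub-simulation relation once its coupling is completed. Every such coupling has $w_t-\hat w_t=2$ with conditional probability at least $\eta$. Arbitrarily long runs of this event occur almost surely, so the error is unbounded whenever $b<2$. Stepwise relations thus miss the threshold by a factor of order $1/\eta$.

## VI. Conclusion

A state mapping that remembers the observed noise reproduces the nominal law exactly. Under the stated contraction, closeness and tail conditions, this removes the horizon from the probability loss. For bounded noise under fast sampling, the cumulant distance (6) is the exact corrective amplitude required.

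Three restrictions remain. The guarantees average over the calibration data rather than condition on it. State-dependent parametric uncertainty in $f$, which [1] handles at a cost per step, is not covered. The rate for Gaussian mixtures is slow, and the constants in Theorem 3 are large.

## Appendix

We use three standard Chernoff bounds. If $B$ is binomial with mean $\bar B$, then

$$
\begin{aligned}
\mathbb P(|B-\bar B|>h\bar B)&\le2e^{-h^2\bar B/3} &&(0<h\le1),\\
\mathbb P(B\le\bar B/2)&\le e^{-\bar B/8},\\
\mathbb P(B\ge y)&\le2^{-y} &&(y\ge6\bar B).
\end{aligned} \tag{7}
$$

### A. Proof of Lemma 1

Write $\hat z_s$ as a function of $(\mu_s,z_s,U_s)$, with independent uniform seeds $U_s$. Fix $S$. For $n<s\le S$, let

$$
\mathcal G_s:=\sigma(\mu_s,\ z_{s+1},\dots,z_S,\ U_{s+1},\dots,U_S).
$$

The distributions $\mu_{s+1},\dots,\mu_S$ are $\mathcal G_s$-measurable, and hence so are $\hat z_{s+1},\dots,\hat z_S$.

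Permuting $z_1,\dots,z_s$ changes neither their joint law nor the variables generating $\mathcal G_s$. Therefore $z_s$ has conditional law $\mu_s$ given $\mathcal G_s$. Since $U_s$ is independent of $z_s$ and $\mathcal G_s$, the pair $(z_s,\hat z_s)$ has conditional law $\mu_s(dz)\,\mathsf k_{\mu_s}(d\hat z\mid z)$.

The second marginal of this law is the fixed law $\nu$. Thus $\hat z_s\sim\nu$ is independent of $(\hat z_{s+1},\dots,\hat z_S)$, and backward induction gives the first claim. For radius $r$, the conditional probability of $|z_s-\hat z_s|>r$ is $D_r(\mu_s,\nu)$, which gives the second. ∎

### B. Proof of Theorem 1

Realize the noise by independent i.i.d. sequences $(z^{iq}_s)_{s\ge1}$ with laws $\mu^{iq}$. The $j$th use of mode $q$ by subsystem $i$ consumes $z^{iq}_{n+j}$. Each value is unobserved until it is consumed, so this realizes the model of Sec. II-A.

By Lemma 1, the output sequences $(\hat z^{iq}_s)_{s>n}$ are i.i.d. with laws $\nu^{iq}$. They are independent of each other and of the seed of $\widehat{\mathbf C}$. The interface preserves modes, so the abstract loop consumes these sequences by the same rule, with modes determined by its own inputs. It is therefore a realization of $\widehat{\mathbf C}\times\widehat{\mathbf M}$. This proves (a).

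Fix $i,q$ and suppose $W_\infty(\mu,\nu)\le\gamma$. Inequality (3) gives

$$
D_{\gamma+\kappa}(\mu_s,\nu)\le D_\kappa(\mu_s,\mu).
$$

We can also couple each sample of $\mu$ with a sample of $\nu$ within distance $\gamma$. Then $W_\infty(\mu_s,\nu_s)\le\gamma$, and (3) gives

$$
D_{\gamma+\kappa}(\mu_s,\nu)\le D_\kappa(\nu_s,\nu).
$$

By Lemma 1 and a union bound over $i,q,s$, all displacements are at most $\gamma+\kappa$, except on an event of probability at most $\delta$. Outside that event,

$$
\|x_{t+1}-\hat x_{t+1}\|\le\rho\|x_t-\hat x_t\|+\gamma+\kappa
$$

for all $t$. Since $x_0=\hat x_0$, condition (b) follows. ∎

### C. Proof of Theorem 2

Say that $\nu$ has *expansion $h\in(0,1]$ at scale $r$* if, for all Borel $U$,

$$
\nu(U^r)\ge\nu(U)+h\min\{\nu(U),1-\nu(U)\}. \tag{8}
$$

**Lemma 2.** *Assume (8). Let $G_1,\dots,G_M$ be disjoint Borel sets of diameter at most $r$ and mass at least $a>0$, with union $G$. With probability at least $1-2a^{-1}e^{-sah^2/3}$,*

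$$
D_{2r}(\nu_s,\nu)\le\nu_s(G^c)+\nu(G^c).
$$

*Proof.* We have $M\le1/a$. By (7), with the stated probability, $|\nu_s(G_j)-\nu(G_j)|\le h\nu(G_j)$ for every $j$. On this event, each union $U$ of the sets $G_j$ satisfies $\nu_s(U)\le(1+h)\nu(U)$ and

$$
\nu_s(U)\le1-(1-h)\nu(G\setminus U)\le\nu(U)+h(1-\nu(U))+\nu(G^c).
$$

By (8), $\nu_s(U)\le\nu(U^r)+\nu(G^c)$.

For a set $A$ of sample points, let $U$ be the union of the $G_j$ that meet $A$. Then $U^r\subset A^{2r}$ and $\nu_s(A)\le\nu_s(U)+\nu_s(G^c)$. Now apply (2). ∎

*Part (a).* Put $r=\kappa/2$. Take a maximal $\kappa/4$-separated subset of the support, and let the $G_j$ be its Voronoi cells in the support. They cover the support and have diameter at most $r$ and mass at least $\alpha$.

We claim that (8) holds with $h=\alpha$. It is immediate if $\nu(U)=0$ or if $U^r$ contains the support. Otherwise, connectedness gives a support point at distance exactly $\kappa/4$ from $U$. The open ball of radius $\kappa/8$ around it lies in $U^r\setminus U$, which proves the claim.

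Lemma 2 now shows that $D_\kappa(\nu_s,\nu)=0$ except with probability $2\alpha^{-1}e^{-s\alpha^3/3}$. This is the second bound. Summing over $s>n$ gives the first.

*Expansion of a GMM.* Let $\nu^{(k)}$ be the components, $\Phi$ the standard normal distribution function, and $t_0=r/\max_k\|\Sigma_k^{1/2}\|$. Gaussian isoperimetry [18] gives

$$
\nu^{(k)}(U^r)\ge\Phi\big(\Phi^{-1}(\nu^{(k)}(U))+t_0\big).
$$

By log-concavity of $\Phi$ and $1-\Phi$, each component therefore has expansion $2\Phi(t_0)-1$.

Write $a_k=\min\{\nu^{(k)}(U),1-\nu^{(k)}(U)\}$ and $o=\min_{k,l}\big(1-\mathrm{TV}(\nu^{(k)},\nu^{(l)})\big)>0$. If all $\nu^{(k)}(U)$ lie on the same side of $1/2$, then $\sum_k\pi_ka_k\ge\min\{\nu(U),1-\nu(U)\}$. Otherwise $a_k+a_l\ge o$ for some $k\ne l$. In both cases (8) holds with

$$
h=(2\Phi(t_0)-1)\,o\,\min_k\pi_k\ \ge\ c\min\{r,1\}, \tag{9}
$$

where $c>0$ depends only on $\nu$.

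*Part (b).* Put $r=\kappa/2$ and

$$
E(t)=\bigcup_k\{z:|\Sigma_k^{-1/2}(z-m_k)|\le t\},\qquad G=E(t)^{r/4}.
$$

Take a maximal $r/4$-separated subset of $E(t)$, and let the $G_j$ be its Voronoi cells in $G$. Each has diameter at most $r$ and contains the open ball of radius $r/8$ around its center.

Translating a symmetric set by a vector $z$ multiplies its standard Gaussian measure by at least $e^{-|z|^2/2}$. Each cell therefore has mass at least $a=c_1e^{-t^2/2}$. Moreover, $G\supset E(t+c_2)$ with $c_2=t_0/4$, so

$$
\nu(G^c)\le C(1+t)^de^{-t^2/2-c_2t}.
$$

For large $s$, choose $t$ so that $a=12\ln s/(h^2s)$. Then $\sqrt{\ln s}\le t\le C\sqrt{\ln s}$, and Lemma 2 gives

$$
\mathbb E\,D_\kappa(\nu_s,\nu)\le C\,\frac{(\ln s)^{1+d/2}}{s}\,e^{-c_2\sqrt{\ln s}}+Cs^{-3}.
$$

Summing over $s>n$, with the substitution $y=\sqrt{\ln s}$, proves the bound for large $n$. Enlarging $C$ covers all $n\ge1$.

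*Part (c).* Changing the means costs at most $\max_k|m_k'-m_k|$, by translating each component. Let $\nu'$ have the weights $\pi_k'$ and the means $m_k$. If $|\pi_k'/\pi_k-1|\le h$ for all $k$, then

$$
\nu'(U)\le\nu(U)+h\min\{\nu(U),1-\nu(U)\}\le\nu(U^r).
$$

Hence $W_\infty(\nu',\nu)\le r$ by (2). By (9), we can take $r=C_\nu\max_k|\pi_k'-\pi_k|$ whenever this is at most one. ∎

### D. Proof of Corollary 1

By Theorem 2(a), with probability at least $1-\delta$ the first batch gives $W_\infty(\mu^{iq},\nu^{iq})\le\kappa$ for all $i,q$. Fix such a batch.

Any controller for $\mathbf M$ can be run on $\widehat{\mathbf M}$ by simulating a copy of $\mathbf M$. Draw the noise of the copy, conditionally on $\hat w^i_t$, from a coupling with displacement at most $\kappa$. Use the interface with the roles of the two systems exchanged. The copy has the correct law and stays within $\varepsilon$ of $\widehat{\mathbf M}$. The nominal optimum for $\psi^\varepsilon$ is therefore at least $p^*(\psi)$.

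Theorem 1 with $\gamma=\kappa$ gives precision $2\varepsilon$ and loss at most $\sum_{i,q}L_n(\mu^{iq},\kappa)\le\delta$. Apply (4) to $\psi^\varepsilon$. ∎

### E. Proof of Theorem 3

Rescale so that $\sigma=1$, and fix a subsystem. Let $P$ and $\hat P$ be the laws of the average of $m$ samples from $\mu$ and $\nu$, respectively. Put $r=\omega+\kappa$.

Partition the closed unit ball into $M\le(33/\kappa)^d$ Borel cells of diameter at most $\kappa/8$.

**Lemma 3.** *For every cell $c$ with $\hat P(c)>0$, there is a ball $\mathsf N(c)$, all of whose points are within distance $r$ of all points of $c$, such that*

$$
P(\mathsf N(c))\ge\tfrac14\hat P(c)^{1-\kappa/32}.
$$

*The same holds with $P$ and $\hat P$ exchanged, for balls $\mathsf N'(c)$.*

*Proof.* Let $y$ be the mean of $\hat P$ conditioned on $c$, and put $I=-m^{-1}\ln\hat P(c)$. Jensen's inequality gives $e^{m\Lambda_\nu(\lambda)}\ge\hat P(c)e^{m\lambda\cdot y}$. By (6), the concave function

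$$
H(\lambda):=\lambda\cdot y-\Lambda_\mu(\lambda)-(\omega+\kappa/8)|\lambda|
$$

satisfies $H(\lambda)\le I-\kappa|\lambda|/8$. It therefore has a maximizer $\lambda_*$, at which

$$
y-\nabla\Lambda_\mu(\lambda_*)=(\omega+\kappa/8)\,g,\qquad |g|\le1,\qquad g\cdot\lambda_*=|\lambda_*|.
$$

The tilted law $\mu'(dw)=e^{\lambda_*\cdot w-\Lambda_\mu(\lambda_*)}\mu(dw)$ has mean $\nabla\Lambda_\mu(\lambda_*)$ and relative entropy $\mathrm{KL}(\mu'\|\mu)=H(\lambda_*)\le I$.

Put $t=\kappa/16$ and $\mu''=(1-t)\mu'+t\mu$. The mean of $\mu''$ is within $\omega+\kappa/4$ of $y$. By convexity, $\mathrm{KL}(\mu''\|\mu)\le(1-t)I$.

Let $\mathsf N(c)$ be the closed ball of radius $\omega+\kappa/2$ around $y$. Since $y$ is within $\kappa/8$ of every point of $c$, this ball has the required location. By Chebyshev's inequality, the average of $m$ samples from $\mu''$ misses it with probability at most $16/(m\kappa^2)$. This is at most $t/2$, because $m\ge512\kappa^{-3}$.

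The data-processing inequality for this event gives

$$
m(1-t)I\ge(1-t/2)\ln\frac1{P(\mathsf N(c))}-\ln2.
$$

Since $1-t\le(1-t/2)^2$, the claim follows. The distance (6) is symmetric, so the roles can be exchanged. ∎

**Lemma 4.** $\displaystyle\sum_{s\ge1}\mathbb E\,D_r(P_s,\hat P)\le\delta/N$.

*Proof.* Call a cell *$P$-remote* if all its points are farther than $\kappa/4$ from the mean of $\mu$. Define *$\hat P$-remote* in the same way using $\nu$.

For independent centered vectors of norm at most $2$, the average of $m$ of them has norm at least $y$ with probability at most $2e^{-my^2/8}$ [19]. A remote cell thus has mass at most $2e^{-m\kappa^2/128}$ under the corresponding law. With $\theta:=8e^{-m\kappa^3/4096}$, Lemma 3 gives

$$
\hat P(c)\le\theta P(\mathsf N(c))\ \text{ for }\hat P\text{-remote }c,\qquad
P(c)\le\theta\hat P(\mathsf N'(c))\ \text{ for }P\text{-remote }c. \tag{10}
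$$

Cells of zero mass contribute nothing below and are omitted. The choice of $m$ ensures $13\theta M^2\le\delta/N<1$.

We claim that, almost surely,

$$
D_r(P_s,\hat P)\le
\sum_{c\ P\text{-remote}}\Big(P_s(c)-\frac{\hat P(\mathsf N'(c))}M\Big)^+
+\sum_{c\ \hat P\text{-remote}}\Big(\hat P(c)-\frac{P_s(\mathsf N(c))}M\Big)^+. \tag{11}
$$

To verify this through (2), let $A$ be a set of sample points.

- Suppose $A$ meets only $P$-remote cells. For each such cell, $\mathsf N'(c)\subset A^r$. There are at most $M$ cells, so $P_s(A)-\hat P(A^r)$ is at most the first sum.
- Otherwise, $A$ contains a point within $3\kappa/8$ of the mean of $\mu$. The two means differ by at most $\omega$, so $A^r$ contains every cell that is not $\hat P$-remote. Any cell $c$ that meets the complement $B$ of $A^r$ is therefore $\hat P$-remote, and its ball $\mathsf N(c)$ is disjoint from $A$. Hence $P_s(A)-\hat P(A^r)=\hat P(B)-P_s(A^c)$ is at most the second sum.

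This proves (11). It remains to sum each term over $s$.

For a term of the second sum, put $p=P(\mathsf N(c))$. By (10), $p\ge2M\hat P(c)$, so the term vanishes unless $P_s(\mathsf N(c))\le p/2$. By (7), its expectations sum to at most

$$
\hat P(c)\sum_{s\ge1}e^{-sp/8}\le8\hat P(c)/p\le8\theta.
$$

For a term of the first sum, put $p=P(c)$ and $\xi=\hat P(\mathsf N'(c))/M$. By (10), $p/\xi\le\theta M\le1/12$. By symmetry of the samples,

$$
\mathbb E(P_s(c)-\xi)^+\le\mathbb E\big[P_s(c)\mathbf 1\{P_s(c)>\xi\}\big]
=p\,\mathbb P\big(1+\mathrm{Bin}(s-1,p)>s\xi\big).
$$

The indices $s\le2/\xi$ contribute at most $2p/\xi$. For larger $s$, we have $s\xi-1\ge s\xi/2\ge6sp$, so the probability is at most $2^{-s\xi/2}$ by (7). These indices contribute at most $3p/\xi$.

The total over all cells is at most $M(8\theta+5\theta M)\le13\theta M^2\le\delta/N$. ∎

*Construction.* Divide time into blocks of length $m$, and let $X_j$ be the average true noise in block $j$. Draw the first abstract block independently from $\nu^{\otimes m}$, and call its average $\hat X_1$.

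After block $j$, apply the transport mapping of radius $r$, with target $\hat P$ and $n=0$, to $X_1,\dots,X_j$. Call its output $\hat X_{j+1}$. Draw abstract block $j+1$ from $\nu^{\otimes m}$ conditioned on having this average. Its entries are fed to the nominal model one step at a time.

By Lemma 1, the abstract blocks are independent with law $\nu^{\otimes m}$. They are also independent across subsystems, so Definition 1(a) holds.

Set $c_t=0$ in the first block and $c_t=\hat X_{j+1}-X_j$ throughout block $j+1$. By Lemmas 1 and 4, with probability at least $1-\delta$ we have $\|c_t\|\le\omega+\kappa$ for all $t$.

Define

$$
e_t:=\sum_{t'<t}(w_{t'}+c_{t'}-\hat w_{t'}).
$$

At the end of block $j$, this sum telescopes to $m(X_j-\hat X_1)$, which has norm at most $2m$. Each step changes it by at most $4$. Thus $\|e_t\|\le6m=R$ at all times.

*Part (a).* Write $g(x,u)=f(x,u)-x$. Use $u_t=\hat u_t$ and

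$$
v_t=c_t+g(\hat x_t,u_t)-g(x_t,u_t),
$$

replacing any component that exceeds the amplitude $b$ by zero. On the event above, induction gives $x_t-\hat x_t=e_t$ and $\|v_t\|\le\omega+\kappa+\ell R\le b$. No replacement then occurs, and the precision is $R$.

*Part (b).* Use $u_t=\hat u_t$ and put $y_t=x_t-\hat x_t-e_t$. Suppressing the input,

$$
y_{t+1}=[f(\hat x_t+y_t)-f(\hat x_t)]+[g(\hat x_t+y_t+e_t)-g(\hat x_t+y_t)]-c_t.
$$

On the same event, $\|y_{t+1}\|\le\rho\|y_t\|+\ell R+\omega+\kappa$. Together with $y_0=0$ and $\|e_t\|\le R$, this gives the stated precision. ∎

### F. Proof of Theorem 4

Choose a unit vector $a$ and $\lambda>0$ with $|\Lambda_\mu(\lambda a)-\Lambda_\nu(\lambda a)|>\lambda b$. Let $Y$ and $\hat Y$ be the projections on $a$ of sums of $m$ true and surrogate noises. Put $g=bm+2\varepsilon$.

If a controlled trajectory is within $\varepsilon$ of a trajectory $x'$, then each projected $m$-step increment of $x'$ differs from the corresponding true noise sum by at most $g$.

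Fix $H\ge1$ with $\max\{e^{-\sqrt H},2/\sqrt H\}\le\eta$. We use the identity

$$
\mathbb Ee^{\lambda Z}=\int\lambda e^{\lambda z}\,\mathbb P(Z\ge z)\,dz. \tag{12}
$$

*Case 1: $\Lambda_\nu(\lambda a)>\Lambda_\mu(\lambda a)+\lambda b$.* For large $m$, we have $\mathbb Ee^{\lambda\hat Y}>H\,\mathbb Ee^{\lambda(Y+g)}$. By (12), some $z$ satisfies

$$
p:=\mathbb P(\hat Y\ge z)>H\,\mathbb P(Y+g\ge z).
$$

Put $J=\lceil\sqrt H/p\rceil$. Let $\psi$ require that $a\cdot(x_{(j+1)m}-x_{jm})\ge z$ for some $0\le j<J$.

The nominal model satisfies $\psi$ with probability $1-(1-p)^J\ge1-e^{-\sqrt H}$. Under any controller, $\psi^\varepsilon$ requires a block with $Y+g\ge z$. This has probability at most $Jp/H\le2/\sqrt H$.

*Case 2: $\Lambda_\mu(\lambda a)>\Lambda_\nu(\lambda a)+\lambda b$.* In the same way, some $m$ and $z$ satisfy

$$
p:=\mathbb P(Y-g\ge z)>H\,\mathbb P(\hat Y\ge z).
$$

With $J=\lceil\sqrt H/p\rceil$, let $\psi$ require that all $J$ projected increments be below $z$.

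The nominal model satisfies $\psi$ with probability at least $1-Jp/H\ge1-2/\sqrt H$. Under any controller, $\psi^\varepsilon$ requires $Y-g<z$ in every block. This has probability $(1-p)^J\le e^{-\sqrt H}$.

The final assertion follows from (4) by letting $\eta\to0$. ∎

### G. Proof of Proposition 1

Fix a unit vector $a$ and $t>0$. Let $y_*=\max_{z\in\operatorname{supp}\mu}a\cdot z$, and define

$$
\varphi(w)=\exp\big(t\min\{a\cdot w-y_*+\kappa,\ 0\}\big).
$$

On the support of $\mu$,

$$
\varphi(w)\le e^{t(a\cdot w-y_*+\kappa)}\le e^{t\kappa}\varphi(w).
$$

Therefore

$$
|\Lambda_{\mu_n}(ta)-\Lambda_\mu(ta)|\le t\kappa+\Big|\ln\int\varphi\,d\mu_n-\ln\int\varphi\,d\mu\Big|.
$$

The function $\varphi$ is monotone in $a\cdot w$ and takes values in $[e^{-2\sigma t},1]$ on the support. Its superlevel sets are half-spaces, so the two integrals differ by at most $2\sigma t\Delta_n$.

Both integrals are at least $\alpha/2$, because $\varphi=1$ on $\{a\cdot w\ge y_*-\kappa\}$. Their logarithms thus differ by at most $4\sigma t\Delta_n/\alpha$. Dividing by $t$ and taking the supremum over $a$ and $t$ proves the claim. ∎
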